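# On Multi-Cascade Influence Maximization under Random Activation: Hardness and a Parity Sampling Framework

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the independent multi-cascade model of Tong, Wang and Dong, an activation function decides which cascade wins a node when several arrive together. The known hardness proofs design these functions adversarially. This paper asks what happens under random activation, where all arriving cascades are equally likely to win. The answer depends on the number $L$ of existing cascades. For every fixed $L\ge3$, influence maximization is NP-hard to approximate within $n^{1-\epsilon}$, even on acyclic networks whose edges never fail. For $L=1$ the objective is not submodular, but it lies within a factor of two of a coverage function, and this factor is optimal. This yields a $((1-1/e)/2-\epsilon)$-approximation at the cost of ordinary reverse sampling. With $\beta$ times the budget the ratio becomes $(1-e^{-\beta})/2-\epsilon$, while exceeding $(1-e^{-2\beta})/(L+1)$ by a constant is NP-hard. Hence $L=2$ is strictly harder than $L=1$. Whether it admits a constant ratio is left open.

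## I. Introduction

Multi-cascade Influence Maximization (**MIM**) asks for $k$ seeds that spread a new cascade as widely as possible against $L$ existing ones. Tong, Wang and Dong [1] let every node settle simultaneous arrivals by its own *activation function*. They prove hardness using functions tailored to their reductions, and they give an algorithm with a data-dependent ratio. Their experiments, run with four existing cascades, also use a rule that the reductions do not cover. Under *Random Activation* (**RA**), a node adopts one of the arriving cascades uniformly at random.

RA has no parameters, is the same at every node, and favors no cascade. It therefore isolates a natural question: *is MIM hard because users have preferences, or can competition among a few interchangeable cascades make it hard?* We show that three competitors suffice for nearly maximal hardness, and that one does not.

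**Hardness Analysis.** For each fixed $L\ge3$, MIM under RA is NP-hard to approximate within $n^{1-\epsilon}$. The exponent is optimal, since any seed set is within a factor $(L+1)n$ of the best. When every node is a candidate seed, we obtain $n^{1/2-\epsilon}$. In comparison, [1] obtains $n^{1/\mathrm{poly}\log\log n}$ with designed activation functions under the Exponential Time Hypothesis.

The difficulty is that under RA, a node that is affected by the arrival of a cascade also adopts it with constant probability. Any gadget that inspects the new cascade therefore helps to spread it. Our main device is a filter that transfers the information carried by the new cascade to an existing one, while driving the new cascade extinct.

**Algorithm Design.** For $L=1$ we construct a coverage function $h$ with $h/2\le f\le h$, where $f$ is the influence. It is sampled by adding a parity computation to the reverse sampling of [1]. The resulting ratio holds in the worst case, whereas maximizing the two bounds of [1] can lose an unbounded factor.

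The table summarizes the results, omitting additive $\epsilon$ terms.

| Existing cascades | Ratio achieved | NP-hard to exceed |
|---|---|---|
| $L=1$ | $(1-1/e)/2\approx0.316$ | $(1-e^{-2})/2\approx0.432$ |
| $L=1$, budget $\beta k$, as $\beta\to\infty$ | $1/2$ | $1/2$ |
| $L=2$ | open | $(1-e^{-2})/3\approx0.288$ |
| $L\ge3$ | $\Omega(1/n)$, trivially | $n^{-1+\epsilon}$ |

**Roadmap.** Sec. II reviews earlier work and Sec. III fixes the model. Secs. IV and V present the hardness results and the algorithm. Sec. VI discusses their limits, and Sec. VII concludes. The longer proofs are deferred to the appendix.

## II. Related Work

**Multi-cascade Diffusion.** Influence maximization for one cascade is submodular [2]. Submodularity survives competition when ties are removed by random delays [3], won by a dominant cascade [4], or settled in proportion to the number of activating neighbors [5]. Lin and Lui [6] give a sampling framework for submodular competitive models. For two cascades, RA is the fixed-probability rule discussed in [5], with probability $1/2$. The closest hardness results are those of [1] and of Tong, Wu and Du [7], both of which assign different preferences to different nodes. We know of no earlier constant ratio or superconstant hardness for RA.

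**Non-submodular Influence.** Polynomial hardness is known for general threshold models [2], including some that are almost submodular [8], [9]. The usual remedy is the sandwich strategy of Lu, Chen and Lakshmanan [10], whose ratio depends on the instance.

**Techniques.** Reverse sampling is due to Borgs *et al.* [11], and our sample-size analysis follows the approach of [11], [12]. Writing a fair tie-break as a sum over a random odd subset is the annihilating duality of the threshold voter model, due to Cox and Durrett [13]. Evaluating that duality on uniformly random inputs is also standard [14, Eq. (2.2)]. We combine it with monotonicity to obtain a coverage function, and we handle the dependence of arrival times on the seeds. Our layered gadgets borrow von Neumann's multiplexing [15], and Theorem 2 adapts Feige's reduction for maximum coverage [16].

## III. Preliminaries

### A. Diffusion Model

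The network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges, and a probability $p_e$ on each edge. Each of the $L$ existing cascades $c$ has a known seed set $\tau(c)$. The new cascade, written $\star$, has seed set $S$.

**Definition 1 (Diffusion under RA).** Each edge $e$ is *live* independently with probability $p_e$. At step $0$, every cascade reaches its own seeds. A node that adopts a cascade at step $t$ sends it along its live out-edges, and it arrives at step $t+1$. At the first step in which a node is reached, it permanently adopts one of the distinct cascades reaching it, uniformly and independently at random.

In particular, a cascade that arrives through several neighbors is counted once.

### B. Problem Formulation

Let $f(S)$ be the expected number of nodes that adopt $\star$.

**Problem 1 (MIM [1]).** Given candidates $V_c\subseteq V$ and a budget $k$, choose $S\subseteq V_c$ with $|S|=k$. *Max-MIM* maximizes $f(S)$ and *Min-MIM* minimizes $n-f(S)$. We write $S_{opt}$ for an optimal set.

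All results concern RA. The NP-hardness results also exclude randomized algorithms unless $NP\subseteq BPP$.

## IV. Hardness Analysis

### A. Circuits

**Definition 2 (Circuit).** A *circuit* is an acyclic directed multigraph. Its sources are the candidates and one *constant* for each existing cascade. The other nodes are *gates*, and each gate has at least one input that is a constant or a gate. A constant carries its cascade. A candidate carries $\star$ if selected and nothing otherwise. A gate carries a uniformly random one of the distinct cascades on its inputs.

Every circuit is realized by an acyclic network of polynomial size with all $p_e=1$. Put the sources at level $0$ and the $i$-th gate of a topological order at level $2i$. Replace each wire by a path whose length is the difference of the levels, and seed each constant with its cascade. All inputs that carry a cascade then reach a gate at the same step. A *follower* of a node is an extra node that has it as its only in-neighbor.

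We identify a node with the cascade it carries. A *bundle* $P$ is a list of constants and gates, and $\langle P\rangle$ is the set of cascades on it. We use two operations, which create fresh gates each time.

- $\mathrm{pick}(P)$ is a gate with inputs $P$. It is uniform on $\langle P\rangle$.
- When $|P|$ is a power of two, a *sample* of $P$ is the root of a complete binary tree of two-input gates with leaves $P$. It is distributed as a uniformly random entry of $P$.

Let $r$ be a large power of two, and call a probability *negligible* if it is $r^{-\omega(1)}$. Each gadget in Lemmas 1–3 has $r^{O(1)}$ gates. Whatever its inputs carry, it behaves as stated except with negligible probability.

**Lemma 1 (Switch).** *For a set $B$ of candidates and a constant $c$, there is a gate $\mathrm{sw}(B,c)$ that carries $\star$ if $S\cap B\neq\emptyset$, and $c$ otherwise.*

*Proof.* Let $g_0=c$, and let $g_{i+1}$ have inputs $g_i$ and $B$. The gate $g_r$ errs with probability at most $2^{-r}$. ∎

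### B. Hardness with Three Existing Cascades

Let $a,b,d$ be existing cascades. A rare cascade wins half of its ties against one opponent, but only a third of its ties against two. Amplifying this difference gives an equality test.

**Lemma 2 (Valve).** *For constants or gates $y,z$ and a bundle $P$, there is a bundle with*
$$\langle \mathrm{Val}(y,z;P)\rangle=\begin{cases}\{y\}\cup\langle P\rangle & \text{if } y=z,\\ \{y,z\}&\text{if } y\ne z.\end{cases}$$

*Proof.* See Appendix A. ∎

No constant carries $\star$, so we recognize it by elimination. This requires a gadget that opens on inequality.

**Lemma 3 (Detector).** *For a constant or gate $y$ and a bundle $P$, there is a bundle with*
$$\langle \mathrm{Det}(y;P)\rangle=\begin{cases}\{a,b\} & \text{if } y\in\{a,b\},\\ \{a,b,y\}\cup\langle P\rangle&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix B. ∎

The detector still passes $\star$ on, but it can release $d$ to compete with it. Define the *filter*
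$$\Phi(y_1,y_2,y_3)=\mathrm{pick}\big(\mathrm{Det}(y_1;d)\cup\mathrm{Det}(y_2;d)\cup\mathrm{Det}(y_3;d)\big),$$
and assign the weights $\omega(a)=\omega(b)=0$, $\omega(d)=1$ and $\omega(\star)=3$.

**Lemma 4 (Filter).** *Suppose the detectors never err. Let $y_1,y_2,y_3$ be i.i.d. on $\{a,b,d,\star\}$, with $\Pr[y_i=\star]=x$ and $\mathbb E[\omega(y_i)]=z$. Then*
$$\Pr[\Phi=\star]\le\tfrac34x\qquad\text{and}\qquad z-z^2\le\mathbb E[\omega(\Phi)]\le z.$$

*Proof.* If some $y_i$ is $\star$, then $\Phi$ is uniform on $\{a,b,d,\star\}$. Otherwise it is uniform on $\{a,b,d\}$ if some $y_i$ is $d$, and on $\{a,b\}$ if none is. The first bound follows by the union bound.

In all three cases the conditional mean of $\omega(\Phi)$ is $\frac13\max_i\omega_i$, where $\omega_i=\omega(y_i)$. Nonnegative integers satisfy
$$\sum_i\omega_i-\sum_{i<j}\omega_i\omega_j\le\max_i\omega_i\le\sum_i\omega_i.$$
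Taking expectations gives the second bound. ∎

At low density, repeated filtering thus removes $\star$ exponentially fast while almost conserving the weight. The final amount of $d$ records the initial amount of $\star$, and this record can be read without spreading $\star$.

**Theorem 1.** *For every fixed $L\ge3$ and $\epsilon>0$, Max-MIM is NP-hard to approximate within a factor of $n^{1-\epsilon}$, even on acyclic networks with all $p_e=1$. If in addition $V_c=V$, it is NP-hard to approximate within $n^{1/2-\epsilon}$.*

*Proof.* See Appendix C. ∎

### C. Hardness with Fewer Cascades

The next two results use only switches, so they apply to every $L$.

**Theorem 2.** *For all fixed $L\ge1$, $\beta\ge1$ and $\epsilon>0$, it is NP-hard to find $S\subseteq V_c$ with $|S|\le\beta k$ and*
$$f(S)\ge\Big(\frac{1-e^{-2\beta}}{L+1}+\epsilon\Big)f(S_{opt}).$$

*Proof.* See Appendix D. ∎

**Theorem 3.** *For every fixed $L\ge1$ and $\epsilon>0$, Min-MIM is NP-hard to approximate within $n^{1-\epsilon}$.*

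*Proof.* See the end of Appendix C. ∎

## V. Algorithmic Framework

In this section $L=1$, and $\tau$ is the seed set of the existing cascade.

### A. Parity Sampling Method

We begin with the sample used in [1]. Choose $v\in V$ uniformly at random and search backwards from it along live edges. Let $V_i$ be the set of nodes at live distance $i$ to $v$. Stop at the first layer $V_D$ that is empty or meets $\tau$. Let $G_v$ consist of these layers and the live edges from $V_{i+1}$ to $V_i$ for $i<D$. Put
$$\underline S_v=V_0\cup\dots\cup V_{D-1},\qquad \overline S_v=\underline S_v\cup V_D.$$
The bounds of [1] are $f^-(S)=n\Pr[S\cap\underline S_v\ne\emptyset]$ and $f^+(S)=n\Pr[S\cap\overline S_v\ne\emptyset]$. The first discards the last layer and the second keeps all of it. We keep a random part.

Let $U$ be the set of nodes reachable in $G_v$ from $\tau\cap V_D$. For $u\in U$, let $I(u)$ be the set of its in-neighbors in $G_v$ that lie in $U$. Let $A(u)$ be the set of nodes of $V_D$ having a path to $u$ in $G_v$ whose only node in $U$ is $u$. In particular, $A(u)=\{u\}$ for $u\in U\cap V_D$.

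> **Algorithm 1: Parity Sample**
> 1. Generate $v$ and $G_v$. If $V_D=\emptyset$, return $R=\underline S_v$.
> 2. Mark $v$.
> 3. For $i=0,\dots,D-1$ and each marked $u\in V_i$, draw a uniformly random subset $O_u\subseteq I(u)$ of odd size, and toggle the marks of its members.
> 4. Keep each marked node independently with probability $1/2$.
> 5. Return $R=\underline S_v\cup\bigcup_{u\text{ kept}}A(u)$.

One backward search from the kept nodes computes the union in Line 5. Lines 2–5 therefore take time linear in the size of $G_v$. The set $R$ does not depend on $S$, so
$$h(S)=n\Pr[S\cap R\ne\emptyset]$$
is a coverage function.

**Theorem 4.** *For every $S\subseteq V$,*
$$\tfrac12\big(f^-(S)+h(S)\big)\le f(S)\le h(S)\le f^+(S).$$

*Proof (Sketch).* Introduce a Boolean variable at each node where $\star$ enters $U$. The state of $v$ has the law of a random linear form in these variables over $\mathbb F_2$, and the form is nonzero exactly when $S$ meets $R$. This gives the upper bound. A nonzero form equals $1$ on half of all inputs. A second, monotone representation shows that the true input, which is all ones, does at least as well as a random input. See Appendix E for the complete proof. ∎

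### B. Maximizing the Estimator

Fix a positive integer $\beta$; the original problem is $\beta=1$. Let $1/n\le\epsilon\le1/10$, and put $\Lambda=C\epsilon^{-2}\beta k\ln n$ for a large absolute constant $C$.

> **Algorithm 2: Seed Selection**
> For $\theta=1,2,4,\dots$, draw $\theta$ fresh parity samples and run $\beta k$ steps of greedy maximum coverage over $V_c$. Return the first solution that covers at least $\Lambda$ samples.

**Theorem 5.** *With probability at least $1-1/n$, Algorithm 2 returns a set $S$ of at most $\beta k$ candidates with*
$$f(S)\ge\Big(\frac{1-e^{-\beta}}2-4\beta\epsilon\Big)f(S_{opt}).$$
*Its expected running time is $O(\beta k(m+n)\epsilon^{-2}\ln n)$ when $V_c=V$, and at most $n$ times this bound in general.*

*Proof.* See Appendix F. ∎

**Remark 1.** For monotone submodular objectives, a constant multiple of the budget buys a ratio arbitrarily close to $1$. Theorems 2 and 5 show that against one competitor under RA, the corresponding limit is exactly $1/2$.

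## VI. Further Discussions

### A. On the Upper and Lower Bounds

Maximizing $f^-$ and $f^+$ gives no constant ratio, even with one existing cascade $a$. Take $k=1$ and candidates $s_1,s_2$. Let $s_1$ feed the first of a chain of $r$ gates, each of which also has input $a$. Give the last gate $2r^4$ followers, and give $s_1$ itself $r^3$ followers. Give a separate gate with inputs $s_2,a$ a total of $r^4$ followers. Both bounds prefer $s_1$, although $f(\{s_1\})=O(r^3)$ and $f(\{s_2\})\ge r^4/2$.

The factor two in Theorem 4 cannot be improved by any submodular function. Let $V_c=\{s_1,\dots,s_j\}$. Give $N$ followers to a gate whose inputs are the switches $\mathrm{sw}(\{s_i\},a)$. For large $r$ and then large $N$, the value $f(S)/N$ is close to $1$ for $S=V_c$ and close to $1/2$ for every other nonempty $S$. A nonnegative submodular function $g$ satisfies $\sum_i g(V_c\setminus\{s_i\})\ge(j-1)g(V_c)$. Hence $f\le g\le\alpha f$ forces $\alpha\ge2-2/j-o(1)$.

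### B. Two Existing Cascades

Neither main argument covers $L=2$. The filter needs a third existing cascade to hold its record. Theorem 4 relies on monotonicity, which now fails.

To see this, let $w$ have inputs $\mathrm{sw}(\{s_2\},a)$, $b$ and $s_1$, and let $o$ have inputs $w$, $a$ and $s_1$. Then $o$ adopts $\star$ with probability $4/9$ under $S=\{s_1\}$, but with probability $5/12+o(1)$ under $S=\{s_1,s_2\}$. With enough followers of $o$, adding $s_2$ lowers $f$.

## VII. Conclusion

The hardness of MIM does not require user preferences. Three competitors and a uniform tie-break already rule out every nontrivial polynomial ratio, and this includes the four-competitor RA setting of [1]. Against one competitor, the same tie-break has a linear structure that yields a constant ratio without submodularity.

**Future Work.** We have not determined whether $L=2$ admits a constant ratio. For $L=1$ and the original budget, the best ratio lies between $(1-1/e)/2$ and $(1-e^{-2})/2$.

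## Appendix: Proofs

### A. Proof of Lemma 2

Create $r$ independent gates $\mathrm{pick}(P)$. Since $L$ is fixed, they carry all of $\langle P\rangle$ except with negligible probability.

For each such gate $w$, build a *channel* with layers $Z_0,\dots,Z_r$ of $r$ entries each. Every entry of $Z_0$ is $w$. Every entry of $Z_{j+1}$ is
$$\mathrm{pick}\big(y,\ \mathrm{pick}(y,z,u_1,\dots,u_5)\big),$$
where $u_1,\dots,u_5$ are fresh samples of $Z_j$. The output bundle consists of $y$, $z$ and the last layers of all channels.

The channel of $w$ carries only $y$, $z$ and $w$, so we may assume $w\notin\{y,z\}$. Let $x_j$ be the fraction of $Z_j$ carrying $w$. Given $Z_j$, the entries of $Z_{j+1}$ are independent, and each carries $w$ with probability
$$\frac{1-(1-x_j)^5}{4}\ \text{ if } y=z,\qquad\frac{1-(1-x_j)^5}{6}\ \text{ if } y\ne z.$$

*Case 1: $y\ne z$.* Here $\mathbb E[x_{j+1}]\le\frac56\mathbb E[x_j]$. So $w$ appears in $Z_r$ with probability at most $r(5/6)^r$.

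*Case 2: $y=z$.* If $x_j\ge0.05$, the displayed probability is at least $(1-0.95^5)/4>0.056$. By Hoeffding's inequality, $x_{j+1}\ge0.05$ except with probability $e^{-\Omega(r)}$. Since $x_0=1$, the cascade $w$ appears in $Z_r$ except with probability $re^{-\Omega(r)}$.

A union bound over the channels completes the proof. ∎

### B. Proof of Lemma 3

Repeat the following round $r$ times:
$$w\leftarrow\mathrm{pick}(\mathrm{Val}(y,a;b)),\qquad P\leftarrow\mathrm{Val}(w,y;P)\cup\mathrm{Val}(w,a;P).$$
Up to a negligible probability, we may treat all valves as correct.

*Case 1: $y\ne a$.* Then $w\in\{y,a\}$, so one of the two valves acting on $P$ has equal controls. The round replaces $\langle P\rangle$ by $\langle P\rangle\cup\{a,y\}$.

*Case 2: $y=a$.* Then $w$ is uniform on $\{a,b\}$. If $w=a$, the round only adds $a$ to $\langle P\rangle$. If $w=b$, both valves have unequal controls and $\langle P\rangle$ becomes $\{a,b\}$. After $r$ rounds, $\langle P\rangle=\{a,b\}$ except with probability $2^{-r}$.

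Now run $r$ further rounds with $a$ and $b$ exchanged, and output the resulting bundle. These rounds add $\{b,y\}$ if $y\ne b$, and they produce $\{a,b\}$ if $y=b$. Composing the two phases gives the stated set for $y=a$, for $y=b$, and for every other $y$. ∎

### C. Proofs of Theorems 1 and 3

**Reduction Construction.** Let $(H,k)$ be an instance of Vertex Cover with $E(H)\ne\emptyset$ and $k\le|V(H)|$. Put $V_c=V(H)$ and keep the budget $k$. Let $r$ be the least power of two exceeding both $|V(H)|+|E(H)|$ and a large constant depending on $\epsilon$ and $L$. Existing cascades other than $a,b,d$ receive isolated seeds. Set
$$\eta=r^{-2},\qquad W=r^9,\qquad M=\lceil r^2\ln r\rceil.$$

*Test.* A *test gate* has inputs $\mathrm{sw}(e,a)$ and $\mathrm{sw}(e,b)$ for all $e\in E(H)$, where an edge is viewed as a pair of candidates. Each test gate has its own switches.

*Filtering.* Build bundles $Y_0,\dots,Y_r$ of $W$ entries each. An entry of $Y_0$ is a sample of a list consisting of one fresh test gate and $r^2-1$ copies of $a$. An entry of $Y_{j+1}$ is $\Phi$ applied to three fresh samples of $Y_j$.

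*Reading.* Let $P_0$ consist of one fresh test gate. In round $i=1,\dots,r^2$, take fresh samples $u_{i1},\dots,u_{iM}$ of $Y_r$ and put
$$P_i=\bigcup_{j\le M}\mathrm{Det}(u_{ij};P_{i-1}).$$
The output gate is $o=\mathrm{pick}(P_{r^2})$.

**Analysis.** The circuit has polynomial size. Its behavior is summarized as follows.

**Claim 1.** *If $S$ is a vertex cover, then $\Pr[o=\star]\ge1/5$. Otherwise $\Pr[o=\star]$ is negligible.*

*Proof.* The output bundle of a detector is read only by pick gates, so only its set of cascades matters. Process the gadgets in topological order and apply the union bound. This couples the circuit, up to a negligible probability, with one whose switches and detectors never err. We analyze the latter.

If $S$ is a cover, every test gate carries $\star$. Otherwise an uncovered edge supplies both $a$ and $b$, so a test gate carries $\star$ with probability at most $1/3$. A test gate never carries $d$. Let $z_j$ be the average weight of $Y_j$. Then $\mathbb E[z_0]=3\eta$ for a cover, and $\mathbb E[z_0]\le\eta$ otherwise.

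The entries of $Y_0$ are independent, and so are those of $Y_{j+1}$ given $Y_j$. By Hoeffding's inequality, each $z_j$ is within $\eta^2$ of its conditional mean, except with probability $2e^{-2W\eta^4/9}=2e^{-2r/9}$. Suppose this holds for all $j$. The upper bound on the weight in Lemma 4 gives $z_j\le3\eta+(r+1)\eta^2\le4\eta$. Using both bounds, we obtain
$$|z_r-\mathbb E[z_0]|\le(r+1)\eta^2+r(4\eta)^2\le0.1\eta.$$

Lemma 4 also shows that the expected number of entries of $Y_r$ carrying $\star$ is at most $W(3/4)^r$. So, except with negligible probability, $Y_r$ contains no $\star$ and $z_r$ is its fraction of $d$. This fraction is at least $2.9\eta$ for a cover and at most $1.1\eta$ otherwise. Condition on such a $Y_r$.

Call a reading round *blocked* if none of its samples is $d$. Rounds are blocked independently, each with probability $(1-z_r)^M$. A blocked round gives $\langle P_i\rangle=\{a,b\}$. Any other round gives $\langle P_i\rangle=\langle P_{i-1}\rangle\cup\{a,b,d\}$.

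*Case 1: $S$ is a cover.* Some round is blocked with probability at most $r^2\cdot r^{-2.9}=o(1)$. If none is, the $\star$ in $P_0$ survives, and $o$ adopts it with probability $1/4$.

*Case 2: $S$ is not a cover.* Each round is blocked with probability at least $(1-1.1\eta)^M\ge r^{-3/2}$. So some round is blocked, except with probability at most $e^{-\sqrt r}$. After a blocked round, $\star$ cannot reappear. ∎

Let $s=r^{O(1)}$ be the number of nodes in the network realizing the circuit. Give $o$ a total of $N=s^{\lambda}$ followers, where $\lambda=\lceil2/\epsilon\rceil$, so that $n\le2N$. By Claim 1, a cover has $f(S)\ge N/5$, and any other set has $f(S)\le2s$. The ratio $N/(10s)$ exceeds $n^{1-\epsilon}$. An approximation within $n^{1-\epsilon}$ must therefore return a vertex cover of size $k$ whenever one exists. This proves the first part of Theorem 1.

**Unrestricted candidates.** Take $N$ copies of this network, each with its own constants and followers. The copies share only the source nodes $V(H)$, so $n\le2N^2$. A cover of size $k$ has influence at least $N^2/5$.

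Suppose instead that $|S|=k$ and $S\cap V(H)$ is not a cover. At most $k\le s$ copies contain a seed outside $V(H)$, and each contributes at most $2N$. These seeds cannot reach any other copy, so each other copy contributes at most $2s$. Hence $f(S)\le4sN$. The ratio $N/(20s)$ exceeds $n^{1/2-\epsilon}$, which completes Theorem 1. ∎

**Min-MIM.** Use a single gate with inputs $\mathrm{sw}(e,a)$ for $e\in E(H)$. Let its network have $s$ nodes, and add $N=s^\lambda$ followers of the gate. For a cover, the gate carries $\star$ except with negligible probability, so $n-f(S)\le2s$. Otherwise $a$ reaches the gate, so $n-f(S)\ge N/2$. The ratio exceeds $n^{1-\epsilon}$, which proves Theorem 3. ∎

### D. Proof of Theorem 2

A Label Cover instance is a biregular bipartite graph on $X\cup Y$ with a map $\pi_e:\Sigma\to\Gamma$ on each edge. A labeling satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to the label of $y$. We use the following consequence of the PCP and parallel repetition theorems.

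**Lemma 5 ([16]–[18]).** *For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a $\delta$ fraction of the edges.*

**Reduction Construction.** Put $V_c=X\times\Sigma$ and $k=|X|$, and fix an integer $q\ge3$. A *query* consists of

- a vertex $y\in Y$;
- edges $e_i=(x_i,y)$ for $i=1,\dots,q$, with repetitions allowed; and
- a two-element set $J(\gamma)\subseteq\{1,\dots,q\}$ for each $\gamma\in\Gamma$.

There are polynomially many queries. For a given query, let $B_{i,\gamma}=\{(x_i,\sigma):\pi_{e_i}(\sigma)=\gamma\}$. For each of the $2^{|\Gamma|}$ functions $g$ with $g(\gamma)\in J(\gamma)$ for all $\gamma$, let $B_g=\bigcup_\gamma B_{g(\gamma),\gamma}$. The query has an output gate whose inputs are $\mathrm{sw}(B_g,c)$, over all $g$ and all $L$ constants $c$.

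Take $r$ of the order of the instance size. If the network so far has $s$ nodes, give each output gate $rs$ followers.

**Analysis.** Say that $(i,\gamma)$ is *hit* if $S$ meets $B_{i,\gamma}$. A query is *touched* if some $(i,\gamma)$ with $i\in J(\gamma)$ is hit. It is *complete* if, for some $\gamma$, both such pairs are hit.

The set $S$ meets some $B_g$ exactly when the query is touched, and it meets every $B_g$ exactly when the query is complete. Up to a negligible error, the output gate thus adopts $\star$ with probability $1$ for a complete query, $1/(L+1)$ for any other touched query, and $0$ for an untouched one. Let $\mathrm{val}(S)$ be the average of these numbers over the queries. It is computable in polynomial time. Dividing $f(S)$ by the total number of followers gives $\mathrm{val}(S)+o(1)$.

*Case 1: the instance is satisfiable.* Select the pairs $(x,\sigma)$ given by a satisfying labeling. If $\gamma$ is the label of $y$, then $(i,\gamma)$ is hit for every $i$. Every query is complete, so $\mathrm{val}(S)=1$.

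*Case 2: at most a $\delta$ fraction is satisfiable.* Let $|S|\le\beta k$, and put $S_x=\{\sigma:(x,\sigma)\in S\}$. In a uniformly random query each $x_i$ is uniform on $X$, so $\mathbb E|S_{x_i}|\le\beta$. Say that positions $i\ne j$ *collide* if $(i,\gamma)$ and $(j,\gamma)$ are both hit for some $\gamma$.

Consider the following random labeling. Each $x$ receives a uniform element of $S_x$. Each $y$ chooses a random incident edge $(x',y)$ and receives the projection of an independent uniform element of $S_{x'}$. Empty lists give arbitrary labels.

Fix an integer $\ell$. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability that positions $1$ and $2$ collide with $|S_{x_1}|,|S_{x_2}|\le\ell$. That probability is therefore at most $\ell^2\delta$. By Markov's inequality and the union bound,
$$\Pr[\text{some positions collide}]\le q\beta/\ell+q^2\ell^2\delta.$$

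Now fix $y,e_1,\dots,e_q$ with no collision. The query is then not complete. At most $K=\sum_i|S_{x_i}|$ labels $\gamma$ are hit, each at one position. The independent sets $J(\gamma)$ each contain that position with probability $2/q$. So the query is touched with probability at most $1-(1-2/q)^K$. This expression is increasing and concave in $K$, and $\mathbb E[K]\le\beta q$. Jensen's inequality gives
$$\mathrm{val}(S)\le\frac{1-(1-2/q)^{\beta q}}{L+1}+\frac{q\beta}{\ell}+q^2\ell^2\delta.$$

Choose $q$, then $\ell$, then $\delta$, so that the right side is at most $(1-e^{-2\beta})/(L+1)+\epsilon/2$. Computing $\mathrm{val}$ on the output of the supposed algorithm then distinguishes the two cases. ∎

### E. Proof of Theorem 4

Since $R\subseteq\overline S_v$, we have $h\le f^+$. For the other bounds, condition on $v$ and on all live edges. A node adopts a cascade at the step equal to its live distance from $S\cup\tau$, and that cascade comes from a nearest seed.

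If $S$ meets $\underline S_v$, then $v$ adopts $\star$ and $S$ meets $R$. If $S$ misses $\underline S_v$ and $V_D=\emptyset$, neither event occurs. In the remaining case, $S$ misses $\underline S_v$ and $V_D$ meets $\tau$, so $v\in U$. It suffices to show that in this case
$$\tfrac12\Pr[S\cap R\ne\emptyset]\le\Pr[v\text{ adopts }\star]\le\Pr[S\cap R\ne\emptyset].\tag{1}$$
Averaging over the three cases then gives the theorem. Call $u\in U$ *exposed* if $S\cap A(u)\neq\emptyset$.

**Claim 2.** *The cascades that first reach $u\in U$ are those adopted by $I(u)$, or the existing cascade if $u\in V_D$, together with $\star$ if $u$ is exposed.*

*Proof.* Every seed has live distance at least $D$ to $v$. A node at distance $i$ to $v$ therefore adopts no earlier than step $D-i$. Call $u\in V_i$ *punctual* if it adopts at exactly that step. Equivalently, $u$ is reachable in $G_v$ from a seed in $V_D$.

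Let $u\in V_i$ be punctual with $i<D$. A live in-neighbor that adopts at step $D-i-1$ has distance at least $i+1$ to $v$, so it lies in $V_{i+1}$. Hence $u$ is first reached by exactly its punctual in-neighbors in $G_v$.

All nodes of $U$ are punctual. A node outside $U$ has no ancestor in $U$ within $G_v$. It is therefore punctual exactly when a seed of $S$ in $V_D$ reaches it, and then it adopts $\star$. This proves the claim for $i<D$. For $i=D$ it follows from $A(u)=\{u\}$. ∎

Encode $\star$ by $1$ and the existing cascade by $0$. For each exposed $u$, introduce a bit $\xi_u$. Define random bits $X_u$ for $u\in U$, from layer $D$ down to layer $0$. The *inputs* of $u$ are the bits $X_w$ with $w\in I(u)$, or a single $0$ if $u\in V_D$, together with $\xi_u$ if $u$ is exposed. Let $X_u$ be uniform on the distinct values of its inputs, and put $\varphi(\xi)=\Pr[X_v=1]$. By Claim 2,
$$\Pr[v\text{ adopts }\star]=\varphi(\mathbf 1).$$

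**Claim 3.** *The function $\varphi$ is nondecreasing.*

*Proof.* Let each $X_u$ be the AND or the OR of its inputs, according to an independent fair coin. This gives the correct law. For fixed coins, $X_v$ is nondecreasing in $\xi$. ∎

**Claim 4.** *There is a random linear form $\psi$ over $\mathbb F_2$ such that $\varphi(\xi)=\Pr[\psi(\xi)=1]$ for every $\xi$, and $\Pr[\psi\not\equiv0]=\Pr[S\cap R\ne\emptyset]$.*

*Proof.* Let each $X_u$ be the sum modulo $2$ of a uniformly random odd subset of its inputs. If all inputs agree, the sum is their common value. If two inputs differ, toggling both in the subset preserves oddness and flips the sum, so the sum is uniform. This again gives the correct law, and it makes $X_v$ a linear form $\psi(\xi)$.

We draw these subsets jointly with Algorithm 1. For every $u\in U$, draw in advance its set $O_u$ and the coin that decides whether it would be kept. For $u\in V_D$, let $O_u$ be the input $0$. If $u$ is exposed and its coin says "keep", use $\xi_u$ together with a uniform even subset of the other inputs. Otherwise use $O_u$. An exposed node has at least one input besides $\xi_u$, so exactly half of its odd subsets contain $\xi_u$. The subset used is therefore uniform.

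Expand $X_v$ by substituting for one node at a time, in order of increasing layer. Until we reach a node that is marked, kept and exposed, the expression is the sum of $X_w$ over the currently marked nodes not yet processed. Indeed, toggling marks is addition modulo $2$.

If we never reach such a node, the expansion ends in $0$. If we do, the first such node $u$ contributes $\xi_u$. This term never cancels, because $\xi_u$ occurs only in the definition of $X_u$, and $X_u$ cannot reappear. Thus $\psi\not\equiv0$ exactly when some kept node is exposed, that is, when $S\cap R\ne\emptyset$. ∎

Claim 4 gives $\varphi(\mathbf 1)\le\Pr[S\cap R\ne\emptyset]$. A nonzero linear form equals $1$ on half of its inputs. So for uniformly random $\xi$, Claims 3 and 4 give
$$\varphi(\mathbf 1)\ge\mathbb E[\varphi(\xi)]=\tfrac12\Pr[S\cap R\ne\emptyset].$$
This proves (1). ∎

### F. Proof of Theorem 5

Let $\rho$ be the maximum of $h(T)/n$ over sets $T\subseteq V_c$ of size at most $\beta k$. The target $v$ belongs to its own sample with probability at least $1/2$, so $\rho\ge1/(2n)$. Since $h$ is monotone and subadditive, Theorem 4 gives $n\rho\le2\beta f(S_{opt})$.

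In the round with $\theta$ samples, put $\mu=\max(\theta\rho,\Lambda)$. Call the round *good* if every such $T$ covers a number of samples within $\epsilon\mu$ of $\theta h(T)/n$. By the Chernoff and union bounds, a round fails to be good with probability at most $2(n+1)^{\beta k}e^{-\epsilon^2\Lambda/3}=n^{-\Omega(C)}$.

We use the standard fact that $j$ greedy steps cover at least a $1-e^{-j/i}$ fraction of what the best $i$ nodes cover [19]. A good round with $\theta\rho\ge2\Lambda$ stops the algorithm, because greedy covers at least $(1-1/e)(1-\epsilon)\theta\rho\ge\Lambda$ samples. This value of $\theta$ is reached within $O(\log n)$ rounds. With probability at least $1-1/n$, the algorithm therefore stops in a good round.

In that round $\Lambda\le\theta\rho+\epsilon\mu$, which implies $\mu\le2\theta\rho$. Comparing the greedy solution with $S_{opt}$ gives
$$h(S)\ge(1-e^{-\beta})h(S_{opt})-4\epsilon n\rho\ge(1-e^{-\beta}-8\beta\epsilon)f(S_{opt}).$$
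The ratio follows from $f(S)\ge h(S)/2$.

Every round with $\theta\rho\ge2\Lambda$ stops with probability at least $3/4$, so the expected number of samples is $O(\Lambda/\rho)$. Greedy runs in time linear in their total size. A sample costs $O(1)$ plus a constant per edge entering $\underline S_v$.

If $V_c=V$, every node lies in $\underline S_v$ with probability at most $\rho$, so a sample has expected cost $O(1+m\rho)$. Since each round uses fresh samples, the expected total is $O(\Lambda(1/\rho+m))=O(\Lambda(n+m))$. For general $V_c$ a sample costs $O(1+m)$, and the total is $O(\Lambda n(1+m))$. ∎

## References

[1] G. Tong, R. Wang, and Z. Dong, "On multi-cascade influence maximization: Model, hardness and algorithmic framework," arXiv:1912.00272, 2019.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[3] S. Bharathi, D. Kempe, and M. Salek, "Competitive influence maximization in social networks," in *Proc. WINE*, 2007.

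[4] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," in *Proc. WWW*, 2011.

[5] W. Chen, L. V. S. Lakshmanan, and C. Castillo, *Information and Influence Propagation in Social Networks*. Morgan & Claypool, 2013.

[6] Y. Lin and J. C. S. Lui, "Algorithmic design for competitive influence maximization problems," arXiv:1410.8664, 2014.

[7] G. Tong, W. Wu, and D.-Z. Du, "On misinformation containment in online social networks," in *Proc. NeurIPS*, 2018.

[8] Q. Li, W. Chen, X. Sun, and J. Zhang, "Influence maximization with ε-almost submodular threshold functions," in *Proc. NeurIPS*, 2017.

[9] G. Schoenebeck and B. Tao, "Beyond worst-case (in)approximability of nonsubmodular influence maximization," arXiv:1710.02827, 2017.

[10] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *Proc. VLDB Endowment*, vol. 9, no. 2, 2015.

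[11] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[12] Y. Tang, Y. Shi, and X. Xiao, "Influence maximization in near-linear time: A martingale approach," in *Proc. SIGMOD*, 2015.

[13] J. T. Cox and R. Durrett, "Nonlinear voter models," in *Random Walks, Brownian Motion, and Interacting Particle Systems*. Birkhäuser, 1991, pp. 189–201.

[14] J. T. Cox and E. A. Perkins, "A complete convergence theorem for voter model perturbations," *Ann. Appl. Probab.*, vol. 24, no. 1, pp. 150–197, 2014.

[15] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton University Press, 1956.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

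[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.

[19] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.
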